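# The Round Complexity of Robust Aggregation from Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Secure aggregation lets a server learn the sum of its clients' messages and nothing else. Robust mean estimators with dimension-free error are far from linear, so they have to be assembled from several such sums. In this work we determine how many. Suppose $n\ge d$ clients hold vectors in $\mathbb R^d$, a fixed small fraction $\varepsilon$ of the vectors are corrupted, and the rest have bounded covariance. We show that error $\alpha\sqrt\varepsilon$ with $b$-bit messages takes
$$\Theta\Big(1+\frac{\log(d^2/b)}{\log\alpha}\Big)$$
rounds, for every $b$ from nearly linear to nearly quadratic in $d$. In particular, when a message is about as long as one input vector, $\Theta(\log d)$ rounds are necessary and sufficient for the optimal error $O(\sqrt\varepsilon)$. The protocol removes outliers during a power iteration. The lower bound holds for arbitrary encodings of the messages, and rests on a large deviation estimate for random rotations.

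## 1 Introduction

Federated learning asks two things of the step that combines client updates. The server should see only sums, which cryptographic protocols can compute without exposing the summands [Bon+17]. The result should also survive a fraction of corrupted updates. These demands pull against each other, because robust estimators work by comparing individual points. Kairouz et al. [Kai+21, Section 5.3] list as an open problem which robust aggregators can be computed efficiently under secure aggregation.

The geometric median is a useful example. It can be approximated by a handful of weighted sums [PKH22], but its error can be of order $\varepsilon\sqrt d$ [LRV16]. Spectral filters achieve the optimal error $O(\sqrt\varepsilon)$ [DKK+17, SCV18], but they call a matrix iteration many times. Every sum costs a round of interaction with all clients. One would therefore like to know whether a better encoding could give dimension-free error in a handful of rounds, and if not, what the right number is.

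In this work, we answer both questions. Unless messages are almost quadratic in the dimension, the number of rounds is logarithmic, the same order as one run of the power method.

**Summary of Contributions:** We give a protocol with error $O(\sqrt\varepsilon)$ that uses $O(\log d)$ rounds and $O(d\log^3(nd))$ bits per client per round. We prove that $\Omega(\delta\log d)$ rounds are necessary for any protocol with $d^{2-\delta}$-bit messages and dimension-free error. Both results extend to larger errors and longer messages. For fixed $\varepsilon$, they determine the number of rounds up to a constant factor (Theorem 4.4).

**Related Work.** Efficient robust mean estimation in high dimension began with [DKK+16, LRV16]. The recursive algorithm of [LRV16] has $O(\log d)$ levels, but it computes full covariance matrices and loses a factor $\sqrt{\log d}$ in the error. Algorithms based on matrix-vector products appear in [CDG19, DHL19, DKPP22]. These are the closest to our protocol, and their sequential depth is a higher power of $\log d$. For example, [DHL19] nests three loops of logarithmic length: epochs, multiplicative weight updates, and a polynomial approximation of the matrix exponential. From this literature we take soft filtering and the random sketching of outlier scores. Setting aside a few directions for separate treatment comes from [DKK+18, DKPP23].

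In federated learning, coordinate-wise robust rules are analyzed in [Yin+18]. The work [Zhu+23] applies robust estimators to the securely computed sums of buckets of clients, so the server receives one vector per bucket.

Separately, there are lower bounds on adaptivity for finding a planted eigenvector. A logarithmic bound for matrix-vector queries is proved in [SER18]. For $d^{2-\delta}$ noisy linear measurements of a matrix per round, [KW23] proves that $\Omega(\log d/\log\log d)$ rounds are needed. Neither model covers clients who encode their vectors nonlinearly. The lower bounds of [DF20] allow general encodings, but concern a single round and other learning problems.

Our lower bound follows [SER18] in tracking truncated likelihood ratios from round to round. It follows [Bra+16] in comparing with distributions where only one machine sees the signal. Our estimate for random rotations is in the spirit of the sampling theorems of [Raz99, KR11]. Here it must fail with probability far below $e^{-d}$, because messages are much longer than $d$ bits.

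**Roadmap:** Section 2 defines the model and reviews filtering. Section 3 describes the protocol. Section 4 gives the lower bound and the resulting characterization. All proofs are in the Appendix.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Logarithms are natural. The letters $C,c$ denote absolute constants, and $d$ is larger than an absolute constant. We set $L=\log(nd)$.

### 2.1 Problem Setup

Client $i\in[n]$ holds $x_i\in\mathbb R^d$ with $|x_i|\le d$. Some bound on the range is needed once we count bits. Let $1/n\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0\le1/4$ is a small absolute constant. We are promised an unknown set $G$ of at least $(1-\varepsilon)n$ clients whose mean $\theta$ satisfies
$$\frac1{|G|}\sum_{i\in G}(x_i-\theta)(x_i-\theta)^\top\preceq I. \tag{1}$$
The other vectors are arbitrary. A randomized estimator $\hat\theta$ is **$\alpha$-accurate** if, for every such input and set $G$,
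$$\Pr\big[\,|\hat\theta-\theta|\le\alpha\sqrt\varepsilon\,\big]\ge 2/3 .$$
Error of order $\sqrt\varepsilon$ is the best possible under (1), even with full access to the data.

### 2.2 Sum Protocols

A **$(T,b)$-sum protocol**, with $T,b\ge1$, has $T$ rounds. In each round the server makes a broadcast, and every client answers with an element of an abelian group of order at most $2^b$. The server learns the sum of the answers. An answer may be any measurable function of the client's identity, vector and random coins, and of the broadcasts so far. After the last round the server outputs $\hat\theta$.

The input is fixed before the protocol starts, and all clients follow the protocol on the vectors they hold. Computation and broadcasts are free in the lower bound.

### 2.3 Weighted Filtering

For weights $w\in[0,1]^n$, let $W=\frac1n\sum_iw_i$, let $m(w)$ be the weighted mean, and define
$$\Sigma(w)=\frac1n\sum_iw_i\big(x_i-m(w)\big)\big(x_i-m(w)\big)^\top=\frac1{2n^2W}\sum_{i,j}w_iw_j(x_i-x_j)(x_i-x_j)^\top. \tag{2}$$
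Since $y^\top\Sigma(w)y=\min_a\frac1n\sum_iw_i(\langle x_i,y\rangle-a)^2$, decreasing the weights decreases $\Sigma(w)$ in the semidefinite order.

Call $w$ **safe** if $\sum_{i\in G}(1-w_i)\le\sum_{i\notin G}(1-w_i)$. The all-ones vector is safe, and safe weights have $W\ge1/2$. We use two standard facts, the second arranged to take a constant number of sums.

**Lemma 2.1.** *If $w$ is safe and $\|\Sigma(w)\|\le K$ with $K\ge1$, then $|m(w)-\theta|\le4\sqrt{\varepsilon K}$.*

**Lemma 2.2.** *Suppose the clients hold safe weights $w$, and the server holds a nonzero $Y\in\mathbb R^{d\times r}$. In two rounds of $O(drL)$ bits, the clients can obtain safe weights $w'\le w$ with*
$$\operatorname{tr}\big(Y^\top\Sigma(w')Y\big)\le51\,\|Y\|_F^2 .$$

## 3 From Power Iteration to Robust Aggregation

### 3.1 Products of Decreasing Matrices

A filter needs directions of large variance, and the power method finds them in $O(\log d)$ rounds. But each application of the filter changes the covariance. Restarting the power method each time multiplies the two iteration counts.

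Instead we keep the current vectors and continue to multiply them by the new covariance, much as in Oja's method [Oja82]. The resulting factors do not commute, and one might fear that their product loses a direction along which all of them are large. Monotonicity rules this out.

**Lemma 3.1.** *If $S_1\succeq S_2\succeq\dots\succeq S_s\succ0$, then every unit vector $y$ satisfies*
$$|S_1S_2\cdots S_s\,y|\ge(y^\top S_s\,y)^s .$$

The operator norm form of this statement can also be deduced from Furuta's inequality [Fur87]. We give a direct proof.

Filtering limits the growth of the product. Lemma 3.1 then converts slow growth into a bound on the final covariance.

### 3.2 The Protocol

Set $r=\lceil64\log d\rceil$. A parameter $q$ controls the message length, and is either $0$ or an integer in $[r,d/2]$. Write
$$X=d/\max(q,1).$$
The protocol is a sequence of epochs. An **epoch of length $s$** starts from safe weights and runs as follows.

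1. The server draws independent matrices $\Gamma_1,\dots,\Gamma_s\in\mathbb R^{d\times r}$ with $\mathcal N(0,1/r)$ entries, and $\Gamma_*\in\mathbb R^{d\times q}$ with $\mathcal N(0,1)$ entries. Put $M_0=I$.
2. For $t=1,\dots,s$:
   - Apply Lemma 2.2 with $Y=M_{t-1}\Gamma_t$ to obtain weights $w^t$.
   - Put $S_t=I+\Sigma(w^t)$ and $M_t=S_tM_{t-1}$. In one round, multiply each unused block by $S_t$. The server now holds $M_t\Gamma_j$ for $j>t$, and $M_t\Gamma_*$.
3. Add the column span of $M_s\Gamma_*$ to a subspace $V$, which is $\{0\}$ at the start of the protocol. Each client replaces its working vector by its projection onto $V^\perp$.

The matrices $S_t$ and $M_t$ are never formed. Projection preserves both the norm bound and (1). When $q=0$, the third step does nothing.

**Proposition 3.2.** *There is an absolute constant $C_1\ge2$ with the following property. Suppose an epoch starts with $\|I+\Sigma(w)\|\le\Lambda$, where $\Lambda^s\le d^6$ and $s\le d$. It takes $3s$ rounds of $O(d(sL+q)L)$ bits. With probability $1-O(s/d^2)$, its final weights are safe and the projected vectors satisfy*
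$$\|I+\Sigma(w^s)\|\le C_1\,X^{1/(2s-1)}\,\Lambda^{(s-1)/(2s-1)} .$$

An epoch of length about $\log X/\log\Lambda$ therefore reduces $\log\Lambda$ by a constant factor. The lengths of successive epochs grow geometrically, so the last epoch accounts for a constant fraction of the total.

**Theorem 3.3.** *There is an absolute constant $\alpha_0\ge2$ such that, for every $\alpha\ge\alpha_0$, there is an $\alpha$-accurate $(T,b)$-sum protocol with*
$$T=O\Big(1+\frac{\log X}{\log\alpha}\Big),\qquad b=O\big(dL^3(1+q/\varepsilon)\big).$$
*In particular, $q=0$ gives error $O(\sqrt\varepsilon)$ in $O(\log d)$ rounds of $O(dL^3)$ bits.*

For $q=0$ all clients apply the same function, and the server sees only histograms and weighted sums. For $q>0$ the mean inside $V$ is estimated from a random subsample of projected vectors.

## 4 Lower Bounds and the Optimal Tradeoff

### 4.1 A Planted Direction

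We prove the lower bound in a stronger model. There are $k$ machines. In each round they simultaneously post messages on a public board, each from an alphabet of size at most $2^b$. A message is an arbitrary function of the machine's input and the earlier rounds. This model simulates a sum protocol: divide the clients among the machines, and let each machine post its partial sum.

Fix $R\ge2$ and $p\in(0,1/2]$, and let $k=\lceil R^2\rceil$ and $n_0=\lfloor d/k\rfloor$. Define $\xi\in\mathbb R^d$ by $\xi_j=u_j-p$ for $j\le n_0$, with independent $u_j\sim\mathrm{Bernoulli}(p)$, and $\xi_j=0$ otherwise. Note that $|R\xi|\le\sqrt d$. Let
$$y=R\xi+g,\qquad g\sim\mathcal N(0,I_d)\text{ independent of }\xi. \tag{3}$$
Let $\nu$ be the law of $y/|y|$, and let $\psi$ be its density with respect to the uniform measure $\sigma$ on $\mathbb S^{d-1}$.

In the **planted model**, the hidden direction $v\in\mathbb S^{d-1}$ and the inputs $U_1,\dots,U_k\in O(d)$ have joint density
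$$\prod_{i=1}^k\psi(U_iv) \tag{4}$$
with respect to the product of $\sigma$ and Haar measures. Machine $i$ sees only $U_i$. Taken alone, each $U_i$ is exactly Haar distributed.

The data of machine $i$ will be the first $n_0$ rows of $\sqrt d\,U_i$. The rows with $u_j=1$ are outliers, and the others have mean of order $pR$ in the direction $-v$.

### 4.2 Growth of Information across Rounds

Given $U_i=U$, the posterior probability of a set $H$ of directions is $\nu(UH)$. The next proposition says that very few rotations give much weight to a fixed small set.

**Proposition 4.1.** *Let $\eta=c_0/R^2$, where $c_0>0$ is a small absolute constant. If $2/\eta\le B\le d$ and $\sigma(H)\le e^{-B}$, then a Haar random $U$ satisfies*
$$\Pr\big[\nu(UH)>e^{-\eta B}\big]\le e^{-\eta^2B^2/2}.$$

The exponent is quadratic in $B$. It therefore pays for a union bound over all $b$-bit messages once $B$ is of order $\sqrt b/\eta$. As a result, the log-likelihood ratio of the true direction is at most $\mathrm{poly}(R)\sqrt b$ after one round. We show that it grows by at most a factor $\mathrm{poly}(R)$ in each further round. It has to reach order $d$ before $v$ can be located.

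**Theorem 4.2.** *There is an absolute constant $C$ such that, if $1\le b\le d^2(CR)^{-12T}$, then the unit vector $\hat v$ output by any $T$-round protocol in the planted model satisfies*
$$\Pr\big[\,|\langle\hat v,v\rangle|\ge1/2\,\big]\le1/10 .$$

### 4.3 Consequences for Robust Aggregation

An accurate estimate of the mean of the uncorrupted rows reveals $v$. This gives the lower bound.

**Theorem 4.3.** *Let $n\ge d$ and $\alpha\ge1$. Every $\alpha$-accurate $(T,b)$-sum protocol satisfies*
$$b\ge d^2\,(C\alpha/\varepsilon)^{-12T}.$$

For $n<d$, the same bound holds with $n^2$ in place of $d^2$, by padding an $n$-dimensional instance with zeros. Together with the protocol, we obtain our main result.

**Theorem 4.4.** *Fix $\varepsilon\le\varepsilon_0$. Let $n\ge d$, $\alpha\ge\alpha_0$ and $CdL^3\le b\le d^2/L$. The least number of rounds of an $\alpha$-accurate sum protocol with $b$-bit messages is*
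$$\Theta\Big(1+\frac{\log(d^2/b)}{\log\alpha}\Big),$$
*where the implied constants depend only on $\varepsilon$.*

Three consequences hold for fixed $\varepsilon$ and $\delta>0$, and $CdL^3\le b\le d^{2-\delta}$:

- Dimension-free error takes $\Theta(\log d)$ rounds.
- Polylogarithmic error takes $\Theta(\log d/\log\log d)$ rounds.
- Any constant number of rounds leaves error $d^{\Omega(1)}$.

## 5 Conclusion

We have determined how many sums a server needs in order to aggregate robustly, as a function of the dimension, the message length and the error. With messages of nearly linear length, filtering adds only a constant factor to the rounds of a power iteration, and no encoding can improve on that order.

Two aspects remain open. When $\varepsilon$ tends to zero, the lower bound has $\log(\alpha/\varepsilon)$ where the upper bound has $\log\alpha$. Also, our protocol handles corrupted vectors, but it does not handle clients who deviate from the protocol, and it carries no differential privacy guarantee. The lower bound continues to apply when either requirement is added, and it would be interesting to match it there.

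## References

[Bon+17] K. Bonawitz et al. Practical secure aggregation for privacy-preserving machine learning. *CCS*, 2017.

[Bra+16] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

[CDG19] Y. Cheng, I. Diakonikolas, R. Ge. High-dimensional robust mean estimation in nearly-linear time. *SODA*, 2019.

[DF20] Y. Dagan, V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*, 2020.

[DHL19] Y. Dong, S. B. Hopkins, J. Li. Quantum entropy scoring for fast robust mean estimation and improved outlier detection. *NeurIPS*, 2019.

[DKK+16] I. Diakonikolas, G. Kamath, D. M. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. *FOCS*, 2016.

[DKK+17] I. Diakonikolas, G. Kamath, D. M. Kane, J. Li, A. Moitra, A. Stewart. Being robust (in high dimensions) can be practical. *ICML*, 2017.

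[DKK+18] I. Diakonikolas, G. Kamath, D. M. Kane, J. Li, A. Moitra, A. Stewart. Robustly learning a Gaussian: getting optimal error, efficiently. *SODA*, 2018.

[DKPP22] I. Diakonikolas, D. M. Kane, A. Pensia, T. Pittas. Streaming algorithms for high-dimensional robust statistics. *ICML*, 2022.

[DKPP23] I. Diakonikolas, D. M. Kane, A. Pensia, T. Pittas. Near-optimal algorithms for Gaussians with Huber contamination: mean estimation and linear regression. arXiv:2312.01547, 2023.

[DS01] K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

[Fur87] T. Furuta. $A\ge B\ge0$ assures $(B^rA^pB^r)^{1/q}\ge B^{(p+2r)/q}$ for $r\ge0$, $p\ge0$, $q\ge1$ with $(1+2r)q\ge p+2r$. *Proc. AMS*, 1987.

[HMT11] N. Halko, P.-G. Martinsson, J. A. Tropp. Finding structure with randomness. *SIAM Review*, 2011.

[Kai+21] P. Kairouz, H. B. McMahan et al. Advances and open problems in federated learning. *Foundations and Trends in Machine Learning*, 2021.

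[KR11] B. Klartag, O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. *STOC*, 2011.

[KW23] P. Kacham, D. P. Woodruff. Lower bounds on adaptive sensing for matrix recovery. *NeurIPS*, 2023.

[LRV16] K. A. Lai, A. B. Rao, S. Vempala. Agnostic estimation of mean and covariance. *FOCS*, 2016.

[Oja82] E. Oja. Simplified neuron model as a principal component analyzer. *Journal of Mathematical Biology*, 1982.

[PKH22] K. Pillutla, S. M. Kakade, Z. Harchaoui. Robust aggregation for federated learning. *IEEE Transactions on Signal Processing*, 2022.

[Raz99] R. Raz. Exponential separation of quantum and classical communication complexity. *STOC*, 1999.

[SCV18] J. Steinhardt, M. Charikar, G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.

[SER18] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

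[Yin+18] D. Yin, Y. Chen, K. Ramchandran, P. Bartlett. Byzantine-robust distributed learning: towards optimal statistical rates. *ICML*, 2018.

[Zhu+23] B. Zhu, L. Wang, Q. Pang, S. Wang, J. Jiao, D. Song, M. I. Jordan. Byzantine-robust federated learning with optimal statistical rates and privacy guarantees. arXiv:2205.11765.

## A Omitted Proofs

| Notation | Meaning |
|---|---|
| $G,\ \theta$ | uncorrupted clients and their mean |
| $T,\ b,\ \alpha$ | rounds, bits per message, accuracy |
| $m(w),\ \Sigma(w)$ | weighted mean and covariance |
| $S_t,\ M_t$ | $I+\Sigma(w^t)$ and the product $S_t\cdots S_1$ |
| $r,\ q,\ X$ | sketch size, directions set aside per epoch, $d/\max(q,1)$ |
| $R,\ p,\ k,\ n_0$ | outlier distance, outlier probability, machines, points per machine |
| $\sigma,\ \nu,\ \psi$ | uniform measure, law of the direction of $y$, and $d\nu/d\sigma$ |

Real numbers are sent in fixed point. Clients round to multiples of $(nd)^{-C}$ and add modulo a large power of two. If the entries are bounded by $\mathrm{poly}(d)$, this costs $O(L)$ bits per entry and gives their average to within $(nd)^{-C}$.

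### A.1 Proof of Lemma 2.1

Safety implies $\frac1n\sum_{i\in G}(1-w_i)\le\varepsilon$. Hence $W_G:=\frac1n\sum_{i\in G}w_i\ge1-2\varepsilon\ge1/2$. Let $m_G$ be the weighted mean over $G$, let $m=m(w)$, and let $y$ be a unit vector. By Cauchy–Schwarz,
$$W_G\,|\langle m_G-\theta,y\rangle|=\Big|\frac1n\sum_{i\in G}(1-w_i)\langle x_i-\theta,y\rangle\Big|\le\sqrt\varepsilon,$$
$$W_G\,|\langle m_G-m,y\rangle|=\Big|\frac1n\sum_{i\notin G}w_i\langle x_i-m,y\rangle\Big|\le\sqrt{\varepsilon K}.$$
Adding the two bounds proves the lemma. ∎

### A.2 Proof of Lemma 2.2

In the first round, for each nonzero column $y_l$ of $Y$, the server obtains the histogram of the integers $\lfloor\langle x_i,y_l\rangle/|y_l|\rfloor\in[-d,d]$. Let $a_l$ be $|y_l|$ times a median of these integers. For a zero column, put $a_l=0$.

By (1) and Chebyshev's inequality, at least $\frac34(1-\varepsilon)n>n/2$ clients satisfy $|\langle x_i-\theta,y_l\rangle|\le2|y_l|$. Hence $|a_l-\langle\theta,y_l\rangle|\le3|y_l|$. The scores
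$$\tau_i=|Y^\top x_i-a|^2/\|Y\|_F^2$$
therefore satisfy $\frac1n\sum_{i\in G}\tau_i\le10$, and $\tau_i\le4d^2$ for all $i$.

For $h\ge0$, define
$$w_i(h)=\frac{w_i}{1+h\tau_i},\qquad F(h)=\frac1n\sum_iw_i(h)\tau_i .$$
Consider the grid $0,h_0,2h_0,4h_0,\dots$ with $h_0=1/(4d^2)$, ending at its first value that is at least $1$. Between consecutive grid points $F$ falls by at most a factor of two. At the last grid point, $F\le1$.

In the second round the server learns $F$ on the grid to within $1$. It selects the first $h$ whose estimate is at most $50$, and the clients set $w'=w(h)$. Then
$$\operatorname{tr}(Y^\top\Sigma(w')Y)\le F(h)\|Y\|_F^2\le51\|Y\|_F^2 .$$

If $h=0$, the weights are unchanged. Otherwise $F$ exceeds $49$ at the preceding grid point, so $F(h)\ge20$. Client $i$ loses weight $h\tau_iw_i(h)$. The total loss is $nhF(h)\ge20nh$, and the loss on $G$ is at most $10nh$. Thus $w'$ is safe. ∎

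### A.3 Proof of Lemma 3.1

Write $\rho_S(z)=z^\top Sz/|z|^2$. For $S\succ0$ we have
$$|Sz|\ge\rho_S(z)|z|\qquad\text{and}\qquad\rho_S(Sz)\ge\rho_S(z).$$
The first inequality is Cauchy–Schwarz. The second holds because the sequence $j\mapsto z^\top S^jz$ is log-convex.

Let $z_s=y$ and $z_{t-1}=S_tz_t$. For $t\ge2$,
$$\rho_{S_{t-1}}(z_{t-1})\ge\rho_{S_t}(S_tz_t)\ge\rho_{S_t}(z_t).$$
So $\rho_{S_t}(z_t)\ge y^\top S_sy$ for every $t$. Each of the $s$ multiplications scales the norm by at least this factor. ∎

### A.4 Proof of Proposition 3.2

#### A.4.1 A Range Finder Estimate

We use two standard bounds for matrices with independent $\mathcal N(0,1)$ entries [DS01, HMT11]. Each fails with probability at most $e^{-t^2/2}$.

- A $q\times j$ matrix with $j\le q$ has least singular value at least $\sqrt q-\sqrt j-t$.
- For fixed $Z$, a $d\times q$ matrix $\Gamma$ satisfies $\|Z\Gamma\|\le\|Z\|_F+(\sqrt q+t)\|Z\|$.

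They give the following form of the range finder bound of [HMT11].

**Lemma A.1.** *Fix $Z\in\mathbb R^{d\times d}$. With probability at least $1-2e^{-q/32}$, every $z\in\mathbb R^d$ satisfies*
$$|Z^\top z|\le\frac{4|\Gamma_*^\top Z^\top z|+22\|Z\|_F|z|}{\sqrt q}.$$

*Proof.* Write $Z=Z_1+Z_2$, where $Z_1$ keeps the largest $\lfloor q/4\rfloor$ singular values. Then $\|Z_2\|\le2\|Z\|_F/\sqrt q$. With the stated probability, $\Gamma_*^\top$ expands all vectors in the range of $Z_1^\top$ by at least $\sqrt q/4$, and $\|Z_2\Gamma_*\|\le5\|Z\|_F$. Therefore
$$\tfrac{\sqrt q}{4}\,|Z_1^\top z|\le|\Gamma_*^\top Z^\top z|+5\|Z\|_F|z| .$$
Adding the bound on $|Z_2^\top z|$ finishes the proof. ∎

#### A.4.2 Cost and Precision

For a block $Y$, the product $\Sigma(w)Y$ is determined by the sums of $w_i$, $w_ix_i$ and $w_ix_i(x_i^\top Y)$. The blocks have $sr+q$ columns in total. With Lemma 2.2, this gives the stated costs.

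Except with probability $O(d^{-2})$, all Gaussian entries are at most $d$ in absolute value. Since $I\preceq S_t\preceq\Lambda I$ and $\Lambda^s\le d^6$, all blocks and messages are then bounded by $\mathrm{poly}(d)$. Because $W\ge1/2$, each multiplication introduces an error of at most $\mathrm{poly}(d)(nd)^{-C}$. Later multiplications amplify this error by at most $d^6$. For large $C$, every computed block is thus within $d^{-2}$ of its exact value in Frobenius norm.

Below, $S_t$ and $M_t$ are the exact matrices for the weights that the protocol actually uses. Each block is processed separately, so $w^t$ depends on the Gaussian matrices of this epoch only through $\Gamma_1,\dots,\Gamma_t$. The weights are safe because Lemma 2.2 applies to any $Y$.

#### A.4.3 Growth of the Product

Fix $t$, and write $M=M_{t-1}$ and $\Gamma=\Gamma_t$. These are independent. Call a pair $(i,j)$ bad if
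$$|\Gamma^\top M^\top(x_i-x_j)|^2<\tfrac12|M^\top(x_i-x_j)|^2 .$$
By the chi-squared lower tail, each pair is bad with probability at most $e^{-r/16}\le d^{-4}$. So with probability at least $1-d^{-2}$, at most a $d^{-2}$ fraction of the pairs are bad.

Also, $\|M\Gamma\|_F^2/\|M\|_F^2$ is a convex combination of variables distributed as $\chi_r^2/r$. By Jensen's inequality its moment generating function is at most theirs. It therefore exceeds $2$ with probability at most $e^{-r/8}\le d^{-2}$.

Assume both events. Every pair has $|M^\top(x_i-x_j)|^2\le4d^2\|M\|_F^2$. The second formula in (2) gives
$$\operatorname{tr}\big(M^\top\Sigma(w^t)M\big)\le2\,\|\Sigma(w^t)^{1/2}M\Gamma\|_F^2+4\|M\|_F^2 .$$
This inequality holds for all weights with $W\ge1/2$, so the dependence of $w^t$ on $\Gamma$ causes no difficulty.

Let $Y$ be the computed value of $M\Gamma$. Lemma 2.2, together with $\|\Sigma(w^t)\|\le d^2$ and $\|M\|_F\ge1$, gives
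$$\|\Sigma(w^t)^{1/2}M\Gamma\|_F\le\sqrt{51}\,\|Y\|_F+d\cdot d^{-2}\le C\|M\|_F .$$
Hence, with probability $1-O(s/d^2)$ and for an absolute constant $C_0$,
$$\operatorname{tr}(M_{t-1}^\top S_tM_{t-1})\le C_0\|M_{t-1}\|_F^2\qquad\text{for all }t\le s. \tag{5}$$
Since $S_t^2\preceq\Lambda S_t$, it follows that $\|M_t\|_F^2\le C_0\Lambda\|M_{t-1}\|_F^2$. Put $Z=S_s^{1/2}M_{s-1}$. Using this recursion for $t<s$, and (5) for $t=s$, we obtain
$$\|Z\|_F^2\le d\,C_0^s\Lambda^{s-1}. \tag{6}$$

#### A.4.4 The Final Covariance

Let $y$ be a unit vector orthogonal to the updated $V$. Put $\rho=y^\top S_sy\ge1$ and $z=S_s^{1/2}y$. Then $|z|^2=\rho$ and
$$Z^\top z=M_s^\top y=S_1\cdots S_s\,y .$$
The matrices $S_t$ decrease, so Lemma 3.1 gives $|Z^\top z|\ge\rho^s$.

If $q=0$, we use the bound $|Z^\top z|\le\|Z\|_F|z|$. If $q>0$, then $y$ is orthogonal to the computed value of $M_s\Gamma_*$. Hence $|\Gamma_*^\top Z^\top z|\le d^{-2}\le\|Z\|_F|z|$. As $Z$ is independent of $\Gamma_*$ and $q\ge r$, Lemma A.1 gives $|Z^\top z|\le26\|Z\|_F|z|/\sqrt q$ for all such $y$, with probability at least $1-2d^{-2}$.

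In both cases, (6) yields
$$\rho^{2s-1}\le26^2\,X\,C_0^s\Lambda^{s-1}.$$
Taking roots bounds the compression of $S_s$ to $V^\perp$, which is the claim. ∎

### A.5 Proof of Theorem 3.3

Let $K=\alpha^2/64$, with $\alpha_0$ large enough that $K\ge C_1^8$. Start from unit weights, for which $\|I+\Sigma\|\le1+d^2$. An epoch of length one gives the bound $\Lambda_1=C_1X$.

While $\Lambda_j>K$, run an epoch of length
$$s_j=\lceil4\log X/\log\Lambda_j\rceil .$$
Here $\Lambda_j^{s_j}\le X^4\Lambda_j\le d^6$, so Proposition 3.2 applies. It gives the new bound
$$C_1\Lambda_j^{1/4}\Lambda_j^{1/2}\le\Lambda_j^{7/8}=:\Lambda_{j+1}.$$

Since $\Lambda_j\le C_1X$ and $X\ge2$, we have $s_j\le C\log X/\log\Lambda_j$. The sum of $1/\log\Lambda_j$ over these epochs is a geometric series bounded by $8/\log K$. The total length of all epochs is thus $O(1+\log X/\log K)$, which is $O(\log d)$. They all succeed with probability $1-O(d^{-2}\log d)$.

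One more round computes the weighted mean of the projected vectors. By Lemma 2.1, it is within $4\sqrt{\varepsilon K}=\alpha\sqrt\varepsilon/2$ of the projection of $\theta$ onto $V^\perp$. Rounding is negligible because $\varepsilon\ge1/n$. If $q=0$, then $V=\{0\}$ and we are done.

For $q>0$, let $D=\dim V\le\min(d,Cq\log d)$. We use the following result of [DKK+17].

> For $\varepsilon'$ below an absolute constant, there is an efficient algorithm with the following guarantee. It receives $\Theta(D\log(2D)/\varepsilon')$ independent samples from a distribution on $\mathbb R^D$ with covariance at most $I$, of which an $\varepsilon'$ fraction have been replaced arbitrarily. With probability at least $9/10$, it returns the mean to within $O(\sqrt{\varepsilon'})$.

Take $\varepsilon'=20\varepsilon$, and sample the required number of client indices uniformly with replacement. Reserve one slot of the message for each draw. The drawn client writes there the $D$ coordinates of the projection of its original vector onto $V$, and all other clients write zero.

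By Markov's inequality, at most an $\varepsilon'$ fraction of the draws lie outside $G$, with probability at least $0.95$. Replacing those draws by fresh ones from $G$ would give an independent sample from the uniform distribution on $G$. The cited result therefore estimates the projection of $\theta$ onto $V$ to within $C\sqrt\varepsilon\le\alpha\sqrt\varepsilon/4$. Rounding the coordinates changes only the constant.

This step takes one round of $O(D^2L^2/\varepsilon)=O(dqL^3/\varepsilon)$ bits. Adding the two estimates gives an $\alpha$-accurate protocol. ∎

### A.6 Proof of Proposition 4.1

We bound a high moment of $\nu(UH)$. Let $\ell=\lfloor\eta B\rfloor$. Draw independent copies $y_1,\dots,y_\ell$ of (3), independent of $U$, and set $v_j=U^\top y_j/|y_j|$. Then
$$\mathbb E\,\nu(UH)^\ell=\Pr[v_1,\dots,v_\ell\in H].$$
We will show that
$$\Pr\big[v_j\in H\mid y_1,v_1,\dots,y_{j-1},v_{j-1}\big]\le e^{-2\eta B}. \tag{7}$$
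This gives $\mathbb E\,\nu(UH)^\ell\le e^{-2\eta B\ell}$. Markov's inequality then bounds the probability in the proposition by $e^{-\eta B\ell}\le e^{-\eta^2B^2/2}$.

**The conditional law.** Let $E$ be the span of $y_1,\dots,y_{j-1}$, and let $m=\dim E\le\eta B\le d/2$. If $m=0$, then $v_j$ is uniform and (7) is immediate. Otherwise the conditioning fixes $U^\top$ on $E$, and leaves it a uniformly random isometry from $E^\perp$ to $(U^\top E)^\perp$.

Let $a$ be the projection of $y_j$ onto $E$, let $\zeta=|y_j-a|$, and let $z=a/\zeta$. Then $v_j$ is the direction of $U^\top z+\omega$, where $\omega$ is uniform on the unit sphere of $(U^\top E)^\perp$ and independent of $y_j$. Let $h(z)$ be the probability over $\omega$ that this direction lies in $H$. The left side of (7) equals $\mathbb E\,h(z)$.

**Comparison with a Gaussian.** If $y_j$ were a standard Gaussian, $v_j$ would be uniform. Thus $\int hf_0=\sigma(H)\le e^{-B}$, where $f_0$ is the density of $z$ in that case:
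$$f_0(z)=(2\pi)^{-m/2}\,\mathbb E\big[\zeta_0^m\,e^{-\zeta_0^2|z|^2/2}\big],\qquad\zeta_0^2\sim\chi^2_{d-m}.$$
Since $\sqrt d/2\le\zeta_0\le2\sqrt d$ with probability at least $1/2$,
$$f_0(z)\ge\tfrac12(2\pi)^{-m/2}(\sqrt d/2)^m\,e^{-2d|z|^2}. \tag{8}$$

For the actual $y_j$, consider the event
$$\mathcal E=\big\{\sqrt d/2\le\zeta\le3\sqrt d,\ \ |a|^2\le B/32\big\}.$$
Given $\xi$, the variables $a$ and $\zeta$ are independent, and $a$ has density at most $(2\pi)^{-m/2}$. So the law of $z$ restricted to $\mathcal E$ has density at most $(2\pi)^{-m/2}(3\sqrt d)^m$. It is supported where $2d|z|^2\le B/4$. Comparing with (8),
$$\mathbb E[h(z)\mathbf 1_{\mathcal E}]\le2\cdot6^m\,e^{B/4}\,e^{-B}.$$

**The complement of $\mathcal E$.** Since $|R\xi|\le\sqrt d$, the event $\zeta>3\sqrt d$ implies $|g|>2\sqrt d$. By Anderson's inequality, $\Pr[\zeta<\sqrt d/2]\le\Pr[\zeta_0<\sqrt d/2]$. Each of these events has probability at most $e^{-cd}$.

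The coordinates of $\xi$ are independent and centered, and each lies in an interval of length one. Hoeffding's lemma gives $\mathbb E\,e^{\langle t,y_j\rangle}\le e^{R^2|t|^2}$ for all $t\in\mathbb R^d$. With $\gamma$ an independent standard Gaussian on $E$,
$$\mathbb E\,e^{|a|^2/(8R^2)}=\mathbb E\,e^{\langle\gamma,y_j\rangle/(2R)}\le\mathbb E\,e^{|\gamma|^2/4}=2^{m/2}.$$
Hence $\Pr[|a|^2>B/32]\le2^{m/2}e^{-B/(256R^2)}$.

Combining these bounds, and using $m\le\eta B$ and $B\le d$,
$$\mathbb E\,h(z)\le2\cdot6^{\eta B}e^{-3B/4}+2e^{-cB}+2^{\eta B/2}e^{-B/(256R^2)}\le5e^{-3\eta B}$$
for small enough $c_0$. As $\eta B\ge2$, this proves (7). ∎

### A.7 Proof of Theorem 4.2

By averaging over the coins, we may assume that the protocol is deterministic. For a set $A\subseteq O(d)$ of positive Haar measure, define
$$\lambda_A(v)=\frac1{\mathrm{Haar}(A)}\int_A\psi(Uv)\,dU .$$
Note that $\int\lambda_A\,d\sigma=1$. Sets of Haar measure zero have probability zero under all the laws below, and we ignore them.

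#### A.7.1 One Machine

**Lemma A.2.** *Partition $O(d)$ into at most $2^{bT}$ measurable cells, and let $A(U)$ be the cell containing $U$. Let $(v,U)$ have density $\psi(Uv)$. If $20\sqrt{bT}\le\eta B$ and $B\le d$, then*
$$\Pr\big[\lambda_{A(U)}(v)>e^B\big]\le2e^{-\eta B}.$$

*Proof.* For each cell $A$, let $H_A=\{v:\lambda_A(v)>e^B\}$. By Markov's inequality, $\sigma(H_A)\le e^{-B}$. The marginal law of $U$ is Haar, and the probability in question equals $\mathbb E\,\nu(UH_{A(U)})$. Proposition 4.1 and a union bound over the cells give
$$\mathbb E\,\nu(UH_{A(U)})\le e^{-\eta B}+2^{bT}e^{-\eta^2B^2/2}\le2e^{-\eta B}.\qquad∎$$

#### A.7.2 Induction over Rounds

Let $\Pi_t$ be the transcript of the first $t$ rounds. The set of inputs producing a given transcript is a product $A_1^t\times\dots\times A_k^t$. Here $A_i^t$ consists of the inputs on which machine $i$ would have sent its recorded messages, given the recorded earlier rounds. Define
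$$\lambda_i^t=\lambda_{A_i^t}(v),\qquad B_t=10\sqrt{bT}\,(2k/\eta)^t,\qquad\mathcal G_t=\{\lambda_i^t\le e^{B_t}\text{ for all }i\}.$$
The event $\mathcal G_0$ always holds, since $\lambda_i^0=1$. We have $k\le2R^2$ and $2k/\eta\le4R^4/c_0$. For large $C$, the hypothesis $\sqrt b\le d(CR)^{-6T}$ therefore implies
$$kB_T\le d/16 .$$

Let $\mathbb P$ be the planted law (4). Let $\mathbb Q_i$ be the law with density $\psi(U_iv)$. Under $\mathbb Q_i$, the other inputs are Haar and independent of $(v,U_i)$.

Integrating each $U_j$, $j\ne i$, over $A_j^{t-1}$ shows that, on the sigma-field generated by $(v,U_i,\Pi_{t-1})$,
$$\frac{d\mathbb P}{d\mathbb Q_i}=\prod_{j\ne i}\lambda_j^{t-1}.$$
The event $\mathcal G_{t-1}$ belongs to this sigma-field. The variable $\lambda_i^t$ is also measurable with respect to it, because the message of machine $i$ in round $t$ depends only on $U_i$ and $\Pi_{t-1}$. Hence
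$$\mathbb P\big[\mathcal G_{t-1},\ \lambda_i^t>e^{B_t}\big]\le e^{kB_{t-1}}\,\mathbb Q_i\big[\lambda_i^t>e^{B_t}\big]. \tag{9}$$

Under $\mathbb Q_i$, condition on the inputs of the other machines. The transcript is now determined by the messages of machine $i$. By the product structure, the sets $A_i^t$ that occur are exactly the fibers of the map $U_i\mapsto\Pi_t$. They form a partition of $O(d)$ into at most $2^{bt}$ cells.

Since $\eta B_t=2kB_{t-1}\ge20\sqrt{bT}$, Lemma A.2 applies. It bounds the right side of (9) by $2e^{-kB_{t-1}}$. Summing over machines and rounds, and using $B_{t-1}\ge10t$,
$$\mathbb P[\mathcal G_T^{\,c}]\le\sum_{t\ge1}2k\,e^{-10kt}\le0.01 .$$

#### A.7.3 The Output

Let $\mathbb Q$ be the law under which $v$ is uniform and all inputs are Haar, all independent. On the sigma-field generated by $(v,\Pi_T)$, we have $d\mathbb P/d\mathbb Q=\prod_i\lambda_i^T$.

Under $\mathbb Q$, the output $\hat v$ is independent of $v$. The usual bound on spherical caps gives $\mathbb Q[|\langle\hat v,v\rangle|\ge1/2]\le2e^{-d/8}$. Therefore
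$$\mathbb P\big[|\langle\hat v,v\rangle|\ge1/2\big]\le0.01+2e^{kB_T-d/8}\le0.01+2e^{-d/16}\le1/10 .\qquad∎$$

### A.8 Proof of Theorem 4.3

Take $p=\varepsilon/100$ and $R=8C_2\alpha/p$, where $C_2\ge1$ is an absolute constant fixed in (10) below. Suppose that an $\alpha$-accurate protocol has $b\le d^2(CR)^{-12T}$, with $C$ large. Since $b\ge1$, we have $d\ge(CR)^6$. In particular, $N=kn_0$ lies between $d/2$ and $d$.

**The instance.** Generate the planted model as follows. Draw $v\sim\sigma$ and independent copies $y_i=R\xi_i+g_i$ of (3), with Bernoulli variables $u_{ij}$. Then draw the $U_i$ independently and uniformly subject to $U_iv=y_i/|y_i|$. Define
$$x_{ij}=\sqrt d\,U_i^\top e_j,\qquad i\le k,\quad j\le n_0 .$$
By a fixed assignment, give each of these $N$ points to $\lfloor n/N\rfloor$ or $\lceil n/N\rceil$ clients. Each point is held by at most a $2/N$ fraction of the clients. Let $G$ be the set of clients whose point has $u_{ij}=0$.

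By Markov's inequality, each of the following holds with probability at least $0.99$:

- $|G|\ge(1-\varepsilon)n$.
- The average of $g_{ij}^2$ over all clients is at most $100$.

**The component along $v$.** We have $d\le\mathbb E|y_i|^2\le2d$. By independence of the coordinates, $\operatorname{Var}|y_i|^2=O(R^4n_0+d)=O(R^2d)$. Chebyshev's inequality and a union bound show that
$$\big||y_i|^2-\mathbb E|y_i|^2\big|\le d/R\qquad\text{for all }i,$$
except with probability $O(R^6/d)\le0.01$.

Put $\kappa=(d/\mathbb E|y_1|^2)^{1/2}\in[1/2,1]$ and $\kappa_i=\sqrt d/|y_i|$. On the event above, $|\kappa_i-\kappa|\le1/R$. An uncorrupted point has $\langle x_{ij},v\rangle=\kappa_i(g_{ij}-pR)$, and so
$$|\langle x_{ij},v\rangle+\kappa pR|\le1+2|g_{ij}| .$$

**The component orthogonal to $v$.** Condition on $v$ and the $y_i$, and fix a unit vector $e\perp v$. The vectors $U_ie$ are independent, and each is uniform on the unit sphere of $y_i^\perp$. We have $\sum_j\langle x_{ij},e\rangle^2=d|PU_ie|^2$, where $P$ projects onto the first $n_0$ coordinates.

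The compression of $P$ to $y_i^\perp$ is dominated by a projection of rank $n_0$. Write a standard Gaussian on $y_i^\perp$ as the product of its norm and its direction, which are independent. Jensen's inequality then shows that the moments of $(d-1)|PU_ie|^2$ are at most those of $\chi^2_{n_0}$. Consequently
$$\mathbb E\exp\Big(\frac{d-1}{4d}\sum_{i,j}\langle x_{ij},e\rangle^2\Big)\le2^{N/2}.$$
Apply Markov's inequality, and take a union bound over a $1/2$-net of size at most $5^d$. With probability at least $1-e^{-d}$,
$$\frac1N\sum_{i,j}\langle x_{ij},e\rangle^2=O(1)\qquad\text{for all unit }e\perp v .$$

**The reduction.** Let $\theta_0=-\kappa pR\,v$. With probability at least $0.9$, all the events above hold, and then
$$\frac1{|G|}\sum_{l\in G}(x_l-\theta_0)(x_l-\theta_0)^\top\preceq C_2^2\,I \tag{10}$$
for an absolute constant $C_2$. Here $x_l$ is the point held by client $l$. Thus the vectors $x_l/C_2$ satisfy (1) and have norm at most $\sqrt d$. Their mean $\theta$ over $G$ satisfies $|C_2\theta-\theta_0|\le C_2$.

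Machine $i$ can compute its clients' vectors from $U_i$. So the machines can simulate the sum protocol on the vectors $x_l/C_2$ in $T$ rounds. With probability at least $0.9\cdot\frac23=0.6$, the output satisfies
$$|C_2\hat\theta-\theta_0|\le C_2(1+\alpha\sqrt\varepsilon)\le2C_2\alpha\le|\theta_0|/2 .$$
In that case $\hat v=-\hat\theta/|\hat\theta|$ has $\langle\hat v,v\rangle\ge1/2$. This contradicts Theorem 4.2. As $R=O(\alpha/\varepsilon)$, the claimed bound follows. ∎

### A.9 Proof of Theorem 4.4

Theorem 4.3 gives
$$T\ge\frac{\log(d^2/b)}{12\log(C\alpha/\varepsilon)}.$$
Together with $T\ge1$ and $\alpha\ge2$, this is the lower bound.

For the upper bound, let $q_*=\lfloor c\varepsilon b/(dL^3)\rfloor$, with $c$ small enough that Theorem 3.3 uses at most $b$ bits for every $q\le q_*$. Note that $q_*\le d/2$ and $L\le d^2/b$.

- If $q_*\ge r$, take $q=q_*$. Then $X\le C(d^2/b)L^3/\varepsilon\le C(d^2/b)^4/\varepsilon$.
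- Otherwise $b\le CdL^4/\varepsilon$, and we take $q=0$. Then $X=d\le C(d^2/b)L^4/\varepsilon\le C(d^2/b)^5/\varepsilon$.

In both cases $\log X=O(\log(d^2/b))$, with a constant depending only on $\varepsilon$. Theorem 3.3 completes the proof. ∎
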